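# What inertia and self-adaptive step sizes can and cannot change in generalized split fixed-point problems of averaged mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the weak convergence theorem for the inertial self-adaptive algorithm of Gebrie and Bedane can be improved, for consistent problems with averaged mappings in Hilbert spaces. First, on a given problem and for any admissible parameters, the algorithm converges strongly from all starting points if and only if the constant-step iteration does. Hence a single feasibility problem with two sets rules out strong convergence for every choice of parameters. Second, let the inertial parameter be a continuous function of the last step length. Then the weak limit is norm-continuous at every starting point from which the algorithm does not stop. This is optimal: every continuous map on a compact subset of a Hilbert space is such a limit map, on a translate of that set, for some problem. The main tool is a Markov chain on the extrapolated iterates.

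**Mathematics Subject Classification** 47H09 · 47J25 · 65K10 · 90C25

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$ be averaged mappings, and let $A_k:H_1\to H_2$ be bounded linear operators. The generalized split system of common fixed-point problem asks for

$$\bar x\in\bigcap_{i=1}^N F(U_i)\quad\text{such that}\quad A_k\bar x\in\bigcap_{j=1}^M F(T_j),\qquad k=1,\dots,R,\tag{1}$$

where $F(\cdot)$ denotes the fixed-point set. It extends the problem of Censor and Segal [6]. Gebrie and Bedane [9] solve (1) by combining safeguarded inertia with a step size that needs no operator norm, in the line of [14, 18]. They prove weak convergence to some solution. This leaves two questions. Can a good choice of the parameters make the convergence strong? How does the selected solution depend on the starting point?

For a sufficiently small constant step, the iteration map is nonexpansive, so the limit is a nonexpansive function of the starting point. Strong convergence can fail [5, 10, 12], but it holds for odd mappings [3]. Convergence properties can be transferred between schemes by Kobayashi's inequality [13] and by asymptotic equivalence [2, 16]. The closest result of this kind known to us is that of Contreras and Peypouquet [8] for cocoercive operators. It uses nonexpansive steps and, unless the operator is a gradient, a summability condition on the step sizes.

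These tools do not cover the algorithm of [9]. Its step sizes depend on the orbit, stay away from zero and can be unbounded. Steps of this type produce unstable orbits even on quadratics [11]. The inertial terms need not be summable either.

In this paper, we prove a comparison inequality which overcomes these difficulties (Lemma 3.4), and we answer both questions.

- Strong convergence from all starting points is a property of the problem alone. The admissible parameters can neither create nor destroy it (Theorem 3.5).
- Under a continuous inertial rule, the limit is continuous wherever the algorithm does not stop, even when convergence is only weak (Theorem 3.6). Every continuous map on a compact set arises in this way (Theorem 3.8).

The two-index comparison goes back to [13], and random walks were used for Krasnosel'skiĭ–Mann iterations in [7]. The new ingredients are a Markov chain which represents inertia exactly, and an estimate whose error involves the residuals of only one of the two orbits. As in [10], our example is built by prescribing orbits and extending a nonexpansive map.

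Section 2 fixes notation, Sect. 3 contains the main results, and Sect. 4 gives applications.

## 2 Preliminary

For $\xi\in(0,1)$, a mapping is $\xi$-averaged if it equals $(1-\xi)I+\xi V$ with $V$ nonexpansive. Equivalently, $T$ is $\xi$-averaged if $I-T$ is $\frac1{2\xi}$-inverse strongly monotone.

Define $L,w:H_1\to H_1^N\times H_2^{MR}$ and $B:H_1\to H_1$ by

$$Lx=\big((x)_i,(A_kx)_{j,k}\big),\qquad w(x)=\big(((I-U_i)x)_i,((I-T_j)A_kx)_{j,k}\big),\qquad B=L^*w .$$

The solution set of (1) is $\Gamma=w^{-1}(0)$. If all $U_i$ and $T_j$ are $\xi$-averaged, then

$$\langle Bx-Bx',x-x'\rangle\ge\frac1{2\xi}\|w(x)-w(x')\|^2 .\tag{2}$$

In particular, $B^{-1}(0)=\Gamma$ whenever $\Gamma\ne\emptyset$.

**Lemma 2.1** *Let $H$ be a Hilbert space. Suppose that any two members of a family of triples $(y,b,\omega)\in H\times H\times\mathbb R$ satisfy*

$$\langle b-b',y-y'\rangle\ge\frac1{2\xi}\big(\|b-b'\|^2+|\omega-\omega'|^2\big).\tag{3}$$

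*Then some $\xi$-averaged mapping $T$ on $H\oplus\mathbb R$ satisfies $(I-T)(y,0)=(b,\omega)$ for all members.*

*Proof* By (3), the map $(y,0)\mapsto(y,0)-(b,\omega)/\xi$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [17], it has a nonexpansive extension $V$ to $H\oplus\mathbb R$. Take $T=(1-\xi)I+\xi V$. $\square$

## 3 Main result

We work under the assumptions of [9], where $\xi$ is the largest of the averagedness constants:

- (A1) all $U_i$ and $T_j$ are $\xi$-averaged, and all $A_k$ are bounded and linear;
- (A2) $\Gamma\neq\emptyset$.

**Algorithm 3.1** [9] Choose $x_0,x_1\in H_1$, $\theta\in[0,1)$, positive numbers $\chi_n\to0$ and $\varepsilon_n$ with $\sum\varepsilon_n<\infty$, and $\rho_n\in[\rho_-,\rho]\subset(0,1/\xi)$. For $n=1,2,\dots$:

STEP 1. Choose $0\le\theta_n\le\bar\theta_n=\min\{\theta,\ \chi_n/\|x_n-x_{n-1}\|,\ \varepsilon_n/\|x_n-x_{n-1}\|^2\}$, where $\bar\theta_n=\theta$ if $x_n=x_{n-1}$.

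STEP 2. Put $y_n=x_n+\theta_n(x_n-x_{n-1})$. If $By_n=0$, stop.

STEP 3. Put $x_{n+1}=y_n-\eta_nBy_n$, where $\eta_n=\rho_n\|w(y_n)\|^2/\|By_n\|^2$.

We compare it with the constant-step iteration

$$x_{n+1}=x_n-\tau Bx_n,\qquad 0<\tau<\frac1{\xi\|L\|^2}.\tag{4}$$

**Definition 3.2** Let $0\le\theta<1$ and $0<\rho<1/\xi$, and let $\varepsilon=(\varepsilon_n)$ be nonnegative and summable. An *orbit of type* $(\theta,\rho,\varepsilon)$ is a sequence $(x_n)_{n\ge0}$ with $y_n=x_n+\theta_n(x_n-x_{n-1})$ and $x_{n+1}=y_n-\eta_nBy_n$ for $n\geq 1$, where

$$0\le\theta_n\le\theta,\qquad\theta_n\|x_n-x_{n-1}\|^2\le\varepsilon_n,\qquad\inf_n\eta_n>0,\qquad\eta_n\|By_n\|^2\le\rho\|w(y_n)\|^2 .$$

We write $a_n=\eta_n\|w(y_n)\|^2$, so that $\|x_{n+1}-y_n\|^2\le\rho a_n$.

Since $\|Bx\|\le\|L\|\|w(x)\|$, both (4) and Algorithm 3.1 generate orbits. A run that stops at step $n$ is continued by $x_k=y_n$ and $\theta_k=0$ for $k>n$, with $\eta_k=1$ for $k\ge n$.

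The next lemma is essentially [9, Theorem 3.4], and its proof follows [1].

**Lemma 3.3** *For every orbit, $\sum a_n<\infty$, $\|y_n-x_n\|\to0$, and $x_n$ converges weakly to some $W\in\Gamma$. Moreover, $E=\lim\|x_n-W\|$ exists.*

*Proof* For $z\in\Gamma$, put $\psi_n=\|x_n-z\|^2$. By (2),

$$\psi_{n+1}-\psi_n\le\theta_n(\psi_n-\psi_{n-1})+2\varepsilon_n-(1/\xi-\rho)a_n .$$

Taking positive parts shows that $\sum[\psi_{n+1}-\psi_n]_+<\infty$. Hence $\psi_n$ converges and $\sum a_n<\infty$, so $w(y_n)\to0$. Also $\|y_n-x_n\|^2\le\varepsilon_n$.

If a subsequence of $(y_n)$ converges weakly to $p$, then (2), applied to $p$ and $y_n$, gives $w(p)=0$. Opial's lemma [15] completes the proof. $\square$

Thus an orbit converges strongly exactly when $E=0$. Primes will denote quantities belonging to a second orbit.

**Lemma 3.4** *Consider orbits of types $(\theta,\rho,\varepsilon)$ and $(\theta',\rho,\varepsilon')$, and put $\kappa=(1/\xi-\rho)/2$. For all $n,m\ge1$,*

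$$\big(1-\theta^n-(\theta')^m\big)\Big(\|W-W'\|^2+|E-E'|^2+\kappa a'_m\Big)\le\|y_n-y'_m\|^2+\alpha_n+\beta_m .\tag{5}$$

*Here $\alpha_n\to0$ depends only on $\xi$, the first orbit and its type. The sequence $\beta_m\to0$ depends only on $\theta'$ and $\varepsilon'$, and it vanishes if $\varepsilon'=0$.*

*Proof* **Step 1: a Markov chain for one orbit.** Put $y_0=x_0$. With $\delta_k$ the unit mass at $k$, define probability measures on the nonnegative integers by

$$\nu_0=\delta_0,\qquad\nu_k=\frac{\delta_k+\theta_k\nu_{k-1}}{1+\theta_k}.$$

Since $x_k=(y_k+\theta_kx_{k-1})/(1+\theta_k)$, induction gives $\int y_j\,d\nu_k(j)=x_k$. The variance $V_k=\int\|y_j-x_k\|^2d\nu_k(j)$ satisfies

$$V_k=\theta_k\|x_k-x_{k-1}\|^2+\frac{\theta_k}{1+\theta_k}V_{k-1}\le\varepsilon_k+\tfrac12V_{k-1}.$$

Hence $V_{k+1}\le v_k:=\sum_{j=1}^{k+1}2^{j-k-1}\varepsilon_j$, and $(v_k)$ is summable. For $p\in H_1$ and $k\ge1$, we obtain

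$$\int\|y_j-p\|^2d\nu_{k+1}(j)=\|x_{k+1}-p\|^2+V_{k+1}\le\|y_k-p\|^2-2\eta_k\langle By_k,y_k-p\rangle+\rho a_k+v_k.\tag{6}$$

Consider the chain which starts at $n$, jumps from $k\ge1$ with law $\nu_{k+1}$, and is absorbed at $0$. A jump may return to the same site. We claim that it is absorbed with probability at most $\theta^n$, and that its expected number of visits to $k\ge1$ is at most

$$G_\theta(n,k)=\frac{1+\theta}{1-\theta}\,\theta^{\max\{n-k,0\}}\qquad(0^0=1).$$

For $\theta=0$ the chain moves deterministically upward, and the claim is clear. For $\theta>0$, induction gives $\int\theta^jd\nu_k(j)\le\theta^{k-1}$, because

$$\frac{\theta^k+\theta_k\theta^{k-2}}{1+\theta_k}\le\theta^{k-1}\iff(\theta-\theta_k)(1-\theta)\ge0 .$$

So $\theta$ raised to the current position is a supermartingale, and the probability of reaching $k\le n$ from $n$ is at most $\theta^{n-k}$. From any $k\geq1$, the chain therefore moves to $k+1$ and never returns with probability at least $(1-\theta)/(1+\theta)$. This proves the claim. In particular, the chain almost surely tends to infinity unless it is absorbed.

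**Step 2: interleaving the two chains.** Sample the chains of the two orbits independently, starting at $n$ and $m$. When their positions are $(k,l)$, use a fresh coin to advance the first with probability $\pi=\eta'_l/(\eta_k+\eta'_l)$, and the second otherwise. Freeze both when either reaches $0$. This choice gives

$$\pi\eta_k=(1-\pi)\eta'_l=:h .$$

Since $\rho+\kappa<1/\xi$, Young's inequality gives a constant $C=C(\rho,\xi)$ such that, for all vectors $u,u'$,

$$-\xi^{-1}\|u-u'\|^2+\rho\|u\|^2+\rho\|u'\|^2\le C\|u\|^2-\kappa\|u'\|^2 .$$

Let $d_i$ be the value of $\|y_k-y'_l\|^2$ after $i$ moves. By (6) and (2), its expected increment at a position with $k,l\ge1$ is at most

$$
\begin{aligned}
&h\Big(-2\langle By_k-By'_l,y_k-y'_l\rangle+\rho\|w(y_k)\|^2+\rho\|w(y'_l)\|^2\Big)+\pi v_k+(1-\pi)v'_l\\
&\qquad\le\pi(Ca_k+v_k)+(1-\pi)(v'_l-\kappa a'_l).
\end{aligned}
$$

The right side is the expected cost of the move if a jump of the first chain from $k$ costs $Ca_k+v_k$, and a jump of the second from $l$ costs $v'_l-\kappa a'_l$.

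Let $J$ be the number of jumps made by the second chain from $m$. Summing over the moves and using Step 1 and Fatou's lemma, we get

$$\mathbb E\big[\liminf_i d_i+\kappa a'_mJ\big]\le\|y_n-y'_m\|^2+\alpha_n+\beta_m,\tag{7}$$

where

$$\alpha_n=\sum_{k\ge1}G_\theta(n,k)(Ca_k+v_k),\qquad\beta_m=\sum_{l\ge1}G_{\theta'}(m,l)v'_l .$$

Both sequences tend to zero by dominated convergence.

**Step 3: passing to the limit.** With probability at least $1-\theta^n-(\theta')^m$, neither chain is absorbed. While one chain waits at a fixed site, its probability of being advanced is bounded below, since the step sizes of the other orbit are bounded below. So, almost surely on this event, both chains advance infinitely often, both positions tend to infinity, and $J\ge1$.

As $k,l\to\infty$, Lemma 3.3 gives

$$\|y_k-y'_l\|^2=\|W-W'\|^2+\|(y_k-W)-(y'_l-W')\|^2+o(1)\ge\|W-W'\|^2+|E-E'|^2+o(1).$$

Now (5) follows from (7). $\square$

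**Theorem 3.5** *Under (A1) and (A2), exactly one of the following holds.*

*(i) Every orbit, of every type, converges strongly.*

*(ii) For every type and every $\delta\in(0,1)$, there is an open ball such that every orbit of that type with $x_0,x_1$ in the ball satisfies*
$$E>0\quad\text{and}\quad E\ge(1-\delta)\operatorname{dist}(x_1,\Gamma).$$

*Consequently, for any admissible parameters and any way of choosing $\theta_n$, Algorithm 3.1 converges strongly from all starting points if and only if (4) does.*

*Proof* The alternatives exclude each other. Suppose that (i) fails, and fix an orbit with $E>0$. Fix also a type $(\theta',\rho,\varepsilon')$. By increasing $\rho$, we may assume that the fixed orbit has the same $\rho$.

For each $n$, let $(x^{(n)}_m)_m$ be any orbit of type $(\theta',\rho,\varepsilon')$ whose two starting points lie within $1/n$ of $y_n$. We claim that

$$\lim_{n\to\infty}\|x^{(n)}_m-y_n\|=0\qquad\text{for each fixed }m.\tag{8}$$

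This holds for $m=0,1$. If it holds for $m-1$ and $m$, then $\|y^{(n)}_m-y_n\|\to0$. Consider the orbit without inertia which starts at $y^{(n)}_m$, has first step size $\eta^{(n)}_m$, and then uses the step size $\rho/\|L\|^2$. It has type $(0,\rho,0)$. Applying (5) to it with indices $(n,1)$ gives $a^{(n)}_m\to0$. Hence $\|x^{(n)}_{m+1}-y^{(n)}_m\|\to0$, which proves (8) by induction.

Now apply (5) to the orbits $x^{(n)}$ themselves. For each $m\geq1$,

$$\limsup_{n\to\infty}|E-E^{(n)}|^2\le\frac{\beta_m}{1-(\theta')^m}.$$

Letting $m\to\infty$ gives $E^{(n)}\to E$. Moreover, $\operatorname{dist}(x_1^{(n)},\Gamma)\le\|x_1^{(n)}-W\|\to E$. Since the orbits $x^{(n)}$ were arbitrary, the ball with center $y_n$ and radius $1/n$ satisfies (ii) for all large $n$.

Finally, in case (i) both methods always converge strongly, and in case (ii) both fail to do so on a ball. $\square$

We turn to the dependence on the starting point. A *continuous inertial rule* is an admissible choice $\theta_n=\Theta_n(\|x_n-x_{n-1}\|)$ with each $\Theta_n$ continuous. Examples are $\theta_n=\bar\theta_n$ and $\theta_n=0$, the two choices tested in [9].

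**Theorem 3.6** *Let Algorithm 3.1 use a continuous inertial rule. Then $(x_0,x_1)\mapsto(W,E)$ is norm-continuous at every pair from which the algorithm does not stop. If $\theta_n\equiv0$, it is norm-continuous everywhere.*

*Proof* The map in STEP 3 is continuous off $\Gamma$. So if the run from $(x_0,x_1)$ does not stop, then for each fixed $n$ we have $y'_n\to y_n$ as $(x'_0,x'_1)\to(x_0,x_1)$. For large $n$, (5) with $m=n$ gives

$$\limsup_{(x_0',x_1')\to(x_0,x_1)}\big(\|W-W'\|^2+|E-E'|^2\big)\le\frac{\alpha_n+\beta_n}{1-2\theta^n}.$$

Let $n\to\infty$.

If $\theta_n\equiv0$, extend the map in STEP 3 by the identity on $\Gamma$. It does not increase the distance to any point of $\Gamma$, so it is continuous there too. The same argument then applies at every pair. $\square$

**Remark 3.7** The restriction concerning stopping is needed. Take $H_1=\mathbb R$, $N=1$, $U_1=P_{(-\infty,0]}$, $T_j=I$, $\rho_n=1$ and $\theta_n=\bar\theta_n>0$. Choose $x_0>x_1>0$ with $y_1=0$, so that the output is $0$. Adding a small $h>0$ to both starting points gives $x_2=0$ and the output $y_2=-\theta_2(x_1+h)$, which does not tend to $0$ with $h$.

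The next theorem shows that no regularity of $W$ beyond continuity holds in general.

**Theorem 3.8** *Fix $\xi\in(0,1)$, admissible parameters and a continuous inertial rule. Let $K$ be a nonempty compact subset of a Hilbert space $Z$. For $\varphi:K\to Z$, the following are equivalent.*

*(a) $\varphi$ is continuous.*

*(b) There are a problem (1) satisfying (A1) and (A2) on a space $H_1\supset Z$, and a point $p\in H_1$, such that for each $t\in K$ the run with $x_0=x_1=p+t$ does not stop and converges weakly to $\varphi(t)$.*

*In (b), one can have strong convergence, $N=M=R=1$, $U_1=I$, $H_2=H_1\oplus\mathbb R$ and $A_1x=(x,0)$. If $\dim Z<\infty$, then $\dim H_1$ can be finite and depend only on $\dim Z,\xi,\theta,\rho_-$ and $\rho$.*

*Proof* Theorem 3.6 shows that (b) implies (a). Assume (a). We prescribe orbits with three components. An *output* moves from $t$ to $\varphi(t)$, an oscillating *carrier* stores the information needed for the next move, and a scalar *height* decreases to zero.

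**Step 1: the output.** Let $O=Z\oplus\mathbb Re\oplus\mathbb Re'$, with $e,e'$ unit vectors. Put $\zeta_0=1+\max_K\|t\|$ and

$$g_0(t)=-t+\sqrt{\zeta_0^2-\|t\|^2}\,e .$$

A continuous map on $K$ is a uniform limit of Lipschitz maps, by partitions of unity. Hence $\varphi(t)-t-g_0(t)=\sum_{i\ge1}\phi_i(t)$, where the $\phi_i:K\to Z\oplus\mathbb Re$ are Lipschitz and $\|\phi_i\|\le C_\varphi4^{-i}$ for some $C_\varphi>0$. Each $\phi_i$ is the sum of the two Lipschitz maps

$$\tfrac12\phi_i\pm\sqrt{C_\varphi^216^{-i}-\tfrac14\|\phi_i\|^2}\;e',$$

which have constant norm. We thus obtain Lipschitz maps $g_j:K\to O$ with

$$\varphi(t)=t+\sum_{j\ge0}g_j(t),\qquad\|g_j(t)\|=\zeta_j>0,\qquad\sum_j\sqrt{\zeta_j}<\infty .$$

For integers $n_0=2$ and $n_{j+1}\ge n_j+2$, define

$$o_n(t)=t+\sum_{n_j\le n}g_j(t),\qquad f_n=o_n-o_{n-1},\qquad u_n=(t,o_n,\hat f_n,\hat f_{n+1})\in O^4 .$$

Here $\hat f_n=f_n/\|f_n\|$, with $\hat f_n=0$ if $f_n=0$. The norm $\|f_n\|$ is independent of $t$, and at least one of $f_n,f_{n+1}$ vanishes identically.

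Only the $g_j$ with $n_j\le n+1$ enter $u_n$. We can therefore choose the $n_j$ so sparse that $u_n$ is $\Lambda n$-Lipschitz for all $n\geq1$, with one constant $\Lambda$. Let $S\ge1$ bound all $\|o_n(t)\|$, so that $\|u_n\|\le2S$.

**Step 2: the carrier.** We use constants $\delta,q,P,Q,\mu$, to be chosen in this order. From the outset we require

$$0<\delta\le1,\quad\tfrac12\le q<1,\quad\frac\theta{q^2}\le\frac{1+\theta}2,\quad P\ge4,\quad q^{P-2}\le\tfrac12,\quad Q^2\ge\max_j\zeta_j,$$

with $P$ an integer. Below, $C$ denotes constants depending only on $\xi,\theta,\rho_-$ and $\rho$.

Let $H_1$ be the orthogonal sum of $O$, of $P$ copies of $O^4\oplus\mathbb R$, and of a line spanned by a unit vector $e_*$. In copy number $n$ modulo $P$, place the unit vector

$$\gamma_1=(0,1),\qquad\gamma_n(t)=\Big(\frac{u_n(t)}{4S},\sqrt{1-\frac{\|u_n(t)\|^2}{16S^2}}\Big)\quad(n\ge2).$$

Then $\langle\gamma_n(t),\gamma_n(t')\rangle\ge0$. For $n\ge2$, the distance $\|\gamma_n(t)-\gamma_n(t')\|$ lies between $\frac1{4S}$ and $\frac1{2S}$ times $\|u_n(t)-u_n(t')\|$.

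The amplitudes $r_n=Q\sum_j\sqrt{\zeta_j}\,q^{|n-n_j|}$ satisfy

$$\sum r_n<\infty,\qquad q\le\frac{r_{n+1}}{r_n}\le\frac1q,\qquad\|f_n\|\le\min\Big\{r_n,\frac{r_n^2}{Q^2}\Big\}.\tag{9}$$

**Step 3: the height and the orbits.** We define numbers $\theta_n,\sigma_n,d_n$ recursively, all independent of $t$. Put $\sigma_1=0$ and $\theta_1=0$; the value of $\theta_1$ does not affect a run with $x_0=x_1$. For $n\ge2$, put

$$\theta_n=\Theta_n\Big(\sqrt{\|f_n\|^2+r_n^2+r_{n-1}^2+\sigma_n^2}\Big).$$

For $n\ge1$, omitting the term with $\gamma_0$, put

$$Y_n=(1+\theta_n)r_n\gamma_n-\theta_nr_{n-1}\gamma_{n-1},\qquad X_n=Y_n-r_{n+1}\gamma_{n+1},\qquad\ell_n=\|\theta_nf_n-f_{n+1}+X_n\| .$$

By orthogonality, $\ell_n$ is independent of $t$ and $r_n\le\ell_n\le4r_n$. Complete the recursion by

$$d_n=\frac{\delta\ell_n^2}{\rho_nr_n},\qquad\sigma_{n+1}=\theta_n\sigma_n+d_n .$$

The sequences $(d_n)$ and $(\sigma_n)$ are summable. Put $s_n=\sum_{k>n}\sigma_k$ and

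$$x_n(t)=o_n(t)+r_n\gamma_n(t)+s_ne_*\quad(n\ge1),\qquad x_0=x_1 .$$

Then $x_1(t)=p+t$ with $p=r_1\gamma_1+s_1e_*$, and $x_n(t)\to\varphi(t)$ in norm. For $n\ge2$, the number $\theta_n$ is the one prescribed by the inertial rule. With $y_n=x_n+\theta_n(x_n-x_{n-1})$, we have

$$D_n:=y_n-x_{n+1}=(\theta_nf_n-f_{n+1})+X_n+d_ne_* ,$$

and $\|D_n\|^2=\ell_n^2+d_n^2$ is independent of $t$. Set

$$\Omega_n=\mu q^{2n},\qquad c_n=\frac{\rho_n\Omega_n^2}{\ell_n^2},\qquad b_n(t)=c_nD_n(t),\qquad\omega_n=\sqrt{c_n\Big(\frac1{\rho_n}-c_n\Big)}\,\|D_n\| .$$

By (9), $c_n\le\rho\mu^2q^{2n}/r_1^2$. Thus $c^*:=\sup_nn^2c_n$ tends to zero with $\mu$, and we take $\mu>0$ so small that $c^*\le\min\{1,1/\rho\}$. Since $\omega_n^2=\Omega_n^2(1-\rho_nc_n)(1+d_n^2/\ell_n^2)$, we have

$$|\omega_n-\Omega_n|\le C(\delta^2+c^*)\Omega_n,\qquad\|b_n\|^2\le Cc^*\Omega_n^2,\qquad\frac{\rho_-}{16}\Omega_n^2\le c_nr_n^2\le\rho\,\Omega_n^2.\tag{10}$$

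We now verify (3) for the triples $(y_n(t),b_n(t),\omega_n)$.

**Step 4: different times.** Compare $(n,t)$ with $(m,t')$, where $k=m-n\ge1$. Put $\varrho=\max\{1,r_m/r_n\}$. By (10), the right side of (3) is at most

$$C\big((1-q^k)^2+\delta^4+c^*\big)\Omega_n^2.\tag{11}$$

We split the left side into its three components.

*Height.* The height of $b_n$ is $\delta\Omega_n^2/r_n$, and that of $b_m$ is at most $q^{3k}$ times as large. The height of $y_i-y_{i+1}$ is $d_i+\theta_{i+1}\sigma_{i+1}\ge\delta r_i/\rho$. By (9),

$$\sum_{i=n}^{m-1}r_i\ge\frac{\varrho\,r_n}2\cdot\frac{1-q^k}{1-q}.$$

So the height contributes at least $G\varrho(1-q^k)^2\Omega_n^2$, where $G=\delta^2/(2\rho(1-q))$.

*Carrier.* Its contribution is

$$c_n\langle X_n,Y_n-Y_m\rangle+c_m\langle X_m,Y_m-Y_n\rangle,$$

with the terms of index $n$ evaluated at $t$ and those of index $m$ at $t'$. Note that $\langle X_i,Y_i\rangle=\|Y_i\|^2\ge r_i^2$.

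If $k\le P-3$, the indices $n-1,\dots,m+1$ belong to different copies. The signs of the coefficients then give $\langle X_m,Y_n\rangle\le0$. They also give $\langle X_n,Y_m\rangle\le0$ unless $k=2$, in which case $\langle X_n,Y_m\rangle\le\theta r_{n+1}^2$. Hence the contribution is at least

$$c_nr_n^2(1-\theta/q^2)\ge\lambda\Omega_n^2,\qquad\lambda:=\rho_-(1-\theta)/32 .$$

If $k\ge P-2$, the Cauchy–Schwarz inequality bounds the contribution from below by

$$-C\big(\Omega_n^2r_m/r_n+\Omega_m^2r_n/r_m\big)\ge-2C\varrho\,\Omega_n^2 .$$

In this case $q^k\le\frac12$, so half of the height bound is at least $G\varrho\,\Omega_n^2/8$.

Therefore, if $G$ is large in terms of $C$ and $\lambda$, the height and the carrier together contribute at least $\big(\lambda+\frac G2(1-q^k)^2\big)\Omega_n^2$, for every $k\geq 1$.

*Output.* The output of each $y_i$ has norm at most $3S$, and that of $b_i$ has norm at most $4\rho\,\Omega_i^2/Q^2$. So the output contributes at least $-CS\Omega_n^2/Q^2$.

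In view of (11), it suffices that

$$\lambda+\frac G2(1-q^k)^2\ge C\Big((1-q^k)^2+\delta^4+\frac S{Q^2}+c^*\Big).$$

Choose $\delta$ small, then $q$ so close to $1$ that $G$ is large, then $P$, then $Q$ large, and finally $\mu$ small. The inequality then holds for all $k$. The choices of $\delta,q,P$ depend only on $\xi,\theta,\rho_-$ and $\rho$.

**Step 5: equal times.** Let $\Delta$ denote the difference between the values at $t$ and $t'$. Since $\omega_n$ is independent of $t$, we need

$$\langle\Delta D_n,\Delta y_n\rangle\ge\frac{c_n}{2\xi}\|\Delta D_n\|^2.\tag{12}$$

Let $n\ge2$. The height contributes nothing. The carrier contributes $\|\Delta Y_n\|^2\ge r_n^2\|\Delta u_n\|^2/(16S^2)$. The outputs of $\Delta D_n$ and $\Delta y_n$ have norms at most $4r_n^2\|\Delta u_n\|/Q^2$ and $3S\|\Delta u_n\|$, respectively. Taking $Q^2\ge384S^3$, we obtain

$$\langle\Delta D_n,\Delta y_n\rangle\ge\frac{r_n^2\|\Delta u_n\|^2}{32S^2}\ge\frac{r_n^2\|t-t'\|^2}{32S^2}.$$

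On the other hand, $\|\Delta D_n\|\le C\Lambda nr_n\|t-t'\|$. So (12) holds for all $n\ge2$ once $c^*$ is small.

For $n=1$, the left side of (12) equals $\|t-t'\|^2$ by the choice of $g_0$, and $D_1$ is Lipschitz. Again (12) holds for small $\mu$.

**Step 6: conclusion.** Take $T_1=T$ from Lemma 2.1, $U_1=I$ and $A_1x=(x,0)$. Then

$$By_n(t)=c_nD_n(t)\ne0,\qquad\|w(y_n(t))\|^2=\|b_n\|^2+\omega_n^2=\frac{c_n\|D_n\|^2}{\rho_n}.$$

The step size in STEP 3 is therefore $1/c_n$. By induction, Algorithm 3.1 generates exactly $x_n(t)$ and never stops. Finally, $y_n(t)\to\varphi(t)$ and $w(y_n(t))\to0$, so $\varphi(t)\in\Gamma$ and (A2) holds. $\square$

## 4 Application

### 4.1 One split feasibility problem for all parameters

Building on Hundal's example [12], Bauschke, Matoušková and Reich [5] found a closed convex cone $C$ and a closed hyperplane $Q$ in $\ell_2$, with $C\cap Q\neq\emptyset$, for which some sequence of iterates of $\frac12(P_C+P_Q)$ does not converge in norm.

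**Corollary 4.1** *Take $N=M=R=1$, $U_1=P_C$, $T_1=P_Q$, $A_1=I$ and $\xi=\frac12$. For all admissible parameters and every $\delta\in(0,1)$, there is an open ball of starting points from which every run of Algorithm 3.1 fails to converge strongly and satisfies*

$$\lim_{n\to\infty}\|x_n-W\|\ge(1-\delta)\operatorname{dist}(x_1,C\cap Q).$$

*Proof* Here $\|L\|^2=2$, and (4) with $\tau=\frac12$ is the iteration of $\frac12(P_C+P_Q)$. So alternative (ii) of Theorem 3.5 holds. $\square$

Projections are proximal mappings of indicator functions and resolvents of normal cones. The same example therefore applies to the minimization and inclusion algorithms in [9, Sect. 4].

### 4.2 Odd mappings

**Corollary 4.2** *If (A1) holds and all $U_i$ and $T_j$ are odd, then every run of Algorithm 3.1 converges strongly.*

*Proof* We have $0\in\Gamma$. By (2), the map $I-\tau B$ in (4) is averaged, and it is odd. The iterates of an odd averaged mapping on a Hilbert space converge strongly [3]. Apply Theorem 3.5. $\square$

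This covers symmetric convex sets and even convex functions. With $N=1$ and $T_j=I$, it also covers Krasnosel'skiĭ–Mann iterations of odd nonexpansive mappings with relaxation parameters in a compact subset of $(0,1)$. The question in [4] allows more general parameters, which we do not treat.

### 4.3 Irregular limits in fixed dimension

Fix the parameters and a continuous inertial rule. Given any continuous increasing modulus $m$ with $m(0)=0$, apply Theorem 3.8 with $Z=\mathbb R$, $K=[0,1]$ and $\varphi=\sqrt m$. The resulting limit map has no multiple of $m$ as a modulus of continuity, and the dimension of the problem does not depend on $m$.

Taking a Peano curve for $\varphi$ instead, the limits from an arbitrarily short segment of starting points fill a unit square. On the same problems, the limit map of (4) is nonexpansive.

## Conclusions

No admissible choice of parameters turns the weak convergence theorem of [9] into a strong one. The algorithm converges strongly from all starting points on exactly the problems where the constant-step iteration does. Self-adaptivity does change how the solution is selected: under a continuous inertial rule and away from finite termination, the limit map is continuous, and any continuous map on a compact set can occur. Our construction uses a general averaged mapping, and we leave open whether metric projections suffice in Theorem 3.8.
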